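# Optimal Rates for Training Max-Margin Markov Networks with Approximate Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Saha and Vishwanathan showed that exact marginal inference reduces the number of iterations needed to train a max-margin Markov network (M³N) from $O(\kappa)$ to $O(\sqrt{\kappa\log|\mathcal Y|})$, where $\kappa=G^2/(\lambda\epsilon)$. We determine how much acceleration is possible when inference returns a distribution within KL divergence $\eta$ of the correct one. Known analyses add a term $\kappa\eta$, and we construct an example on which their excessive gap method incurs it. We then prove that every deterministic algorithm needs $\Omega(\kappa\eta^2/\log^2\kappa)$ calls, as does every randomized one with bounded queries. Finally, we give an algorithm that reaches duality gap $\epsilon$ in $\tilde O(\kappa\eta^2+\kappa^{1/3}\log^{2/3}|\mathcal Y|)$ calls. For large label spaces, the complexity is therefore $\tilde\Theta(\kappa\eta^2)$ whenever $(\log|\mathcal Y|/\kappa)^{1/3}\le\eta\le1$.

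## 1 Introduction

In structured prediction a label consists of many interdependent parts, and the label space $\mathcal Y$ is too large to enumerate. A training algorithm sees it only through an inference routine, so the cost of training is measured in calls to that routine. An M³N [18] is trained by minimizing

$$J(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\max_{y\in\mathcal Y}\{\ell^i_y-\langle w,\psi^i_y\rangle\},\qquad w\in\mathbb R^p .$$

Here $\ell^i_y$ is the loss of label $y$ on example $i$, and $\psi^i_y$ is the feature vector of the correct label minus that of $y$. We assume $\|\psi^i_y\|\le G$ and $|\mathcal Y|\ge 2$. For a target accuracy $\epsilon$ we write

$$\kappa=\frac{G^2}{\lambda\epsilon}\ge3,\qquad L=\log|\mathcal Y| .$$

Since $L$ grows linearly with the size of the network, our $\tilde O$ and $\tilde\Theta$ hide powers of $\log\kappa$ only.

Solvers fall into two families. Bundle methods [19] and Frank–Wolfe [10] use the *max-oracle*, which finds a best label, and take $O(\kappa)$ passes over the data. The excessive gap method of Zhang, Saha and Vishwanathan [23] uses the *exp-oracle*, which computes expectations under a Gibbs distribution, and takes $O(\sqrt{\kappa L})$ passes. Pillutla et al. [14] give accelerated incremental methods for this oracle.

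The authors of [23] ask how hard the problem is intrinsically, how informative each oracle is, and how well an algorithm uses that information. They mention approximate inference, but restrict their analysis to the exact case. We answer their questions for approximate inference, with error measured by the KL divergence that variational methods minimize. Table 1 summarizes the rates.

| Algorithm | Oracle | Number of calls |
|---|---|---|
| Bundle methods, Frank–Wolfe [19, 10] | max | $O(\kappa)$ |
| Excessive gap [23] | exact exp | $O(\sqrt{\kappa L})$ |
| Inexact fast gradient [4] | exp, error $\eta$ | $O(\sqrt{\kappa L}+\kappa\eta)$ |
| Excessive gap (Proposition 3) | exp, error $\eta$ | can still fail after $\Theta(\kappa\eta)$ |
| Any algorithm (Theorem 2) | exp, error $\eta$ | $\Omega(\kappa\eta^2/\log^2\kappa)$ |
| Our algorithm (Theorem 4) | exp, error $\eta$ | $\tilde O(\kappa\eta^2+\kappa^{1/3}L^{2/3})$ |

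*Table 1: Calls needed for accuracy $\epsilon$. One call runs inference on all $n$ examples.*

Approximate maximization in structured learning was studied in [9, 5, 10]. The closest work on approximate smoothing is that of Devolder, Glineur and Nesterov [4]. With smoothing parameter $\mu$ and initial distance $R$, their bound for $k$ fast gradient steps gives error $O(G^2R^2/(\mu k^2)+k\mu\eta+\mu L)$. Tuning $\mu$ and restarting yields the rate in the table. They also prove that, for their general class of inexact oracles, a method with a $1/k^2$ rate must accumulate errors linearly in $k$.

For exact oracles there has been recent progress on the related problem of matrix games. Karmarkar, O'Carroll and Sidford [6, 7] solve ball–simplex games with $\epsilon^{-2/3}$ matrix–vector products, up to logarithms, and this exponent is optimal [8, 22]. It corresponds to $\kappa^{1/3}$ in our notation. Their algorithms choose the vectors that multiply the matrix. In our setting an adversary perturbs the distribution first.

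In this paper we show that the optimal dependence on the inference error is $\kappa\eta^2$. This has three consequences. First, any constant error, however small, makes the exp-oracle no more useful than the max-oracle in the worst case, up to a factor $\log^2\kappa$. Second, the accumulation barrier of [4] can be beaten for M³Ns. For example, if $L=O(\log\kappa)$ and $\eta=\kappa^{-1/4}$, the number of calls falls from $\kappa^{3/4}$ to $\tilde O(\kappa^{1/2})$. Finally, the rate of [23] can be retained up to an error of about $(L/\kappa)^{1/4}$, and no further.

Section 2 defines the oracle and states the lower bounds. Section 3 presents the algorithm, and Section 4 discusses the scope of the results. Proofs are in the appendix.

## 2 Lower Bounds for the Approximate Exp-Oracle

Rescaling the features, $w$ and $\lambda$ lets us take $G=1$ without changing $\kappa$. Let $\alpha=(\alpha^1,\dots,\alpha^n)$ be a tuple of probability distributions on $\mathcal Y$. We write $\ell(\alpha)$ and $\psi(\alpha)$ for the expected loss and feature vector, averaged over examples. KL divergences between tuples are averaged in the same way. The divergence from the uniform tuple is $d(\alpha)\in[0,L]$.

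The dual and the smoothed primal [13, 23] are

$$D(\alpha)=\ell(\alpha)-\frac{\|\psi(\alpha)\|^2}{2\lambda},\qquad J_\mu(w)=\frac\lambda2\|w\|^2+\max_\alpha\{\ell(\alpha)-\langle w,\psi(\alpha)\rangle-\mu d(\alpha)\}.$$

They satisfy $D(\alpha)\le J(w)$ and $J-\mu L\le J_\mu\le J$. The maximum is attained by the Gibbs distribution $\alpha_\mu(w)^i_y\propto\exp((\ell^i_y-\langle w,\psi^i_y\rangle)/\mu)$. For every tuple $q$,

$$J_\mu(w)=\frac\lambda2\|w\|^2+\ell(q)-\langle w,\psi(q)\rangle-\mu d(q)+\mu\,\mathrm{KL}(q\|\alpha_\mu(w)).\tag{1}$$

**Definition 1.** Given $w$ and $\mu>0$, an *$\eta$-oracle* returns $\ell(q)$, $\psi(q)$ and $d(q)$ for some $q$ with $\mathrm{KL}(q\|\alpha_\mu(w))\le\eta$. Its choice may depend on earlier queries.

By (1), this says that the variational problem is solved to within $\eta$ nats. The exact exp-oracle is the case $\eta=0$. A point mass on a best label is admissible when $\eta=L$, so the definition interpolates between the two oracles of [23]. An algorithm knows $\lambda,\epsilon,G,L,\eta$ and accesses the data only through the oracle.

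**Theorem 2 (Lower bound).** *Let $0<\eta\le\log\kappa$ and $|\mathcal Y|\ge\kappa^2$. Let $k\ge0$ be an integer with*

$$k+1\le\frac{\kappa\eta^2}{20000\log^2\kappa}.$$

*(a) Let $p\ge3(k+1)$. For every deterministic algorithm making $k$ calls, there are an instance and an $\eta$-oracle for which its output satisfies $J(w)-\min J>\epsilon$.*

*(b) Fix any $R>0$, and let $p$ be large enough in terms of $R,\kappa,\eta$. The same holds, with probability at least $0.9$, for every randomized algorithm whose queries satisfy $\|w\|/\mu\le R$.*

*Both statements remain true if the oracle reveals all of $q$.*

*Proof.* See Appendix A.

As in the classical construction of Nemirovski and Yudin [12], the features involve hidden orthonormal directions. An exact expectation would reveal their sum at once. We shrink the features of most labels to length about $\eta/\log\kappa$ and add a few rare labels with long features. Moving a little mass to one rare label then cancels the hidden part of the expectation. The main difficulty is that the algorithm can tilt the distribution towards that label. We prevent it from gaining anything by arranging the rare labels in families whose hidden coordinates average to zero.

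The excessive gap method loses more than this bound requires.

**Proposition 3 (Error accumulation).** *There are absolute constants $c,C>0$ with the following property. For $0<\eta\le1$ and every integer $N\ge C/\eta$, there are an instance with $G=\lambda=n=p=1$ and $|\mathcal Y|=2N+2$, and an $\eta$-oracle, on which the method of [23] has*

$$J(w_N)-\min J\ge c\eta/N .$$

*Proof.* See Appendix B.

Thus, when $\kappa\eta^2$ exceeds a constant, that method can still miss accuracy $\epsilon$ after $\Theta(\kappa\eta)$ iterations.

## 3 Training with Approximate Marginals

### 3.1 Rates of Convergence

**Theorem 4 (Rate of convergence for the duality gap).** *There is a deterministic algorithm that, given any $\eta$-oracle, returns $w$ and a convex combination $\alpha$ of the oracle's answers with $J(w)-D(\alpha)\le\epsilon$. The number of calls is*

$$O\big(\min\{\kappa,\ \kappa\eta^2\log^2\kappa+\kappa^{1/3}L^{2/3}\log^6\kappa\}\big).$$

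*Proof.* See Appendix F.

Theorems 2 and 4 immediately give the following.

**Corollary 5.** *Let $2\log\kappa\le L\le\kappa$ and $\eta\le1$, with the dimension unrestricted. If $\eta\ge(L/\kappa)^{1/3}$, the deterministic complexity is $\tilde\Theta(\kappa\eta^2)$ for both the primal gap and the duality gap. The rate $\tilde O(\sqrt{\kappa L})$ is attainable if and only if $\eta=\tilde O((L/\kappa)^{1/4})$.*

### 3.2 Basics

The algorithm works in stages, each reducing the duality gap from $2\epsilon'$ to $\epsilon'$. Within a stage, put

$$\kappa'=\frac1{\lambda\epsilon'}\ge2,\qquad \mu=\frac{\epsilon'}{2L},\qquad \nu=\lambda\mu=\frac1{2\kappa'L}<1,\qquad F(x)=\frac{J_\mu(\mu x)}\mu .$$

A call at $(\mu x,\mu)$ with answer $q$ gives

$$\tilde F(x)=\tfrac\nu2\|x\|^2+\ell(q)/\mu-\langle x,\psi(q)\rangle-d(q),\qquad \tilde g(x)=\nu x-\psi(q).$$

Answers are stored and reused, so these quantities are well defined. Let $m_x(u)=\tilde F(x)+\langle\tilde g(x),u-x\rangle$. By (1),

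$$F(x)-\eta\le\tilde F(x)\le F(x),\qquad m_x\le F.\tag{2}$$

A *cut* is a convex combination of such functions $m_x$.

Write $\pi_x=\alpha_\mu(\mu x)$. Let $B_x$ be the matrix whose row $(i,y)$ is $\sqrt{\pi^i_x(y)/n}\,(\psi^i_y-\mathbb E_{\pi^i_x}\psi^i)^\top$. Then $H_x=B_x^\top B_x$ is the average feature covariance, $\nabla^2F(x)=H_x+\nu I$, and $\|B_x\|_{\mathrm F}\le1$. We write $\|u\|_M^2=u^\top Mu$.

**Lemma 6.** *For $\eta>0$:*

1. *$|\langle\tilde g(x)-\nabla F(x),u\rangle|\le2\sqrt\eta\,\|u\|_{H_x+4\eta I}$ for all $u$.*
2. *If $\|s\|\le1/3$, then $\frac12H_x\preceq H_{x+s}\preceq2H_x$.*
3. *$\|B_x-B_{x'}\|_{\mathrm F}^2\le16\,[F(x)+F(x')-2F(\frac{x+x'}2)]$.*

*Proof.* See Appendix C.

Part 1 explains the improvement from $\eta$ to $\eta^2$. The gradient error can have norm about $\sqrt\eta$. However, it is only $O(\eta)$ outside the span of the at most $1/\eta$ eigenvectors of $H_x$ whose eigenvalues exceed $\eta$. Our algorithm learns a preconditioner for these directions and cancels the error along them by combining nearby answers.

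### 3.3 The Algorithm

Let $\sigma_0$ be the smallest integer power of two that is at least $\max\{10^{11}\eta,(L/\kappa)^{1/3}\}$. If $\sigma_0>1/8$, we use Frank–Wolfe. Otherwise we may enlarge $\eta$ and assume $\eta=10^{-11}\sigma_0$. No constant has been optimized.

For each scale $\sigma\in\{2,1,\frac12,\dots,\sigma_0\}$ we keep a matrix $M_\sigma$. For an integer $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared.

> **Algorithm 1: Stage$(w,\epsilon')$**
>
> Set $t=0$, $\theta_0=z=w/\mu$, $K=L/(4\sigma_0)\ge1$, and $M_\sigma=(\nu+\sigma)I$ for all $\sigma$.
>
> Repeat until step 2 has been executed $\lfloor256\kappa'\sigma_0^2\rfloor+1$ times:
> 1. Call Search$(\theta_t,y)$ with $y=\theta_t+(z-\theta_t)/K$.
> 2. If it returns a cut with slope $g$, replace $z$ by the projection of $z-Kg/\|g\|$ onto $\{u:\|u\|\le1/\nu\}$. Here $0/0=0$.
> 3. If it returns a point $x$, increase $t$ by one. While $\tilde F(\frac{x+\theta_{t^-}}2)\le\tilde F(x)-\sigma_0$, replace $x$ by that midpoint. Then set $\theta_t=x$.
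>
> Return $\mu\theta_t$.

The two subroutines work with the following functions, which depend on the current $y$ and $\sigma$:

$$P(u)=F(u)+\tfrac\sigma2\|u-y\|^2,\quad \tilde P(u)=\tilde F(u)+\tfrac\sigma2\|u-y\|^2,\quad \gamma(u)=\tilde g(u)+\sigma(u-y).$$

> **Algorithm 2: Search$(\theta,y)$**
> 1. Let $f=\tilde F(\theta)$. If $\tilde F(y)\ge f-2\sigma_0+4$, return the cut $m_y$. Otherwise set $x=y$.
> 2. For $\sigma=2,1,\dots,\sigma_0$, while $\tilde P(x)>f-2\sigma_0+\sigma$:
>    - If $\tilde F(\frac{x+\theta}2)\le f-\sigma_0$, return that midpoint.
>    - Call Probe$(x,y,\sigma)$. If it gives a cut, return the cut. If it gives a point, replace $x$ by that point.
> 3. Return $x$.

> **Algorithm 3: Probe$(x,y,\sigma)$**
>
> Write $M$ for $M_\sigma$. Set $\rho=\sqrt{10^{-5}\sigma}$, $\delta=10^{-11}\sigma$ and $r=\gamma(x)$.
>
> While $\|r\|>\sigma/4$:
> 1. Set $s=-\rho M^{-1}r/\|r\|_{M^{-1}}$ and $\xi=\gamma(x+s)-\gamma(x)$.
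> 2. If $\tilde P(x+s)\le\tilde P(x)-\delta$, return the point $x+s$.
> 3. If $\langle\gamma(x+s),s\rangle\le\delta$, add $ss^\top/\|s\|_M^2$ to $M^{-1}$, clip, and exit.
> 4. If $\|\xi\|_{M^{-1}}\ge10^4\rho$, add $\xi\xi^\top/\|\xi\|^2_{M^{-1}}$ to $M$, clip, and exit.
> 5. Replace $r$ by the point of least $M^{-1}$-norm on the segment $[r,\gamma(x+s)]$.
>
> Now $r$ is a convex combination $\sum_jc_j\gamma(x_j)$. Return the cut $\sum_jc_jm_{x_j}$.

To *clip* is to move each eigenvalue of $M$ to the nearest point of $[\sigma,9]$.

**Lemma 7.** *Probe makes $O(\log(4/\sigma))$ calls. Let $S=\nabla^2P(x)$.*

1. *A returned cut $m$ satisfies $m(y)\ge\tilde P(x)-\sigma/2+\|\nabla m\|^2/(2\sigma)$.*
2. *An update in step 3 has $\|s\|_M^2\ge2000\|s\|_S^2$. An update in step 4 has $\|\xi\|^2_{M^{-1}}\ge2000\|\xi\|^2_{S^{-1}}$.*

*Proof.* See Appendix D.

So $M_\sigma$ changes only when it is far from the true Hessian, whatever the oracle does. The midpoint tests ensure that this happens rarely.

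**Lemma 8.** *A stage makes $O((L/\sigma_0)\log^4\kappa)$ matrix updates in total.*

*Proof.* See Appendix E.

Several ingredients come from earlier work. The outer loop is a form of proximal and ball acceleration [11, 3], and part 2 of Lemma 6 is the usual Hessian stability property [1, 3]. Probe combines Wolfe's minimum-norm step [20] with Shor's space dilation [15]. We analyze it with a log-determinant potential, as is customary for quasi-Newton methods [2], in the symmetric form studied in [17]. From [6] we take the idea of charging failed steps to low-rank changes along a dyadic decomposition of the path. Here those changes appear only in the analysis, so they never have to be measured through the inexact oracle.

### 3.4 Efficiency in Memory and Computation

All iterates lie in the span of the returned vectors $\psi(q)$, and each $M_\sigma$ is a multiple of the identity on the orthogonal complement of that span. The algorithm can therefore be run from the Gram matrix of these vectors and the returned scalars. The output $\alpha$ solves a quadratic program with one variable per call. Nothing outside the oracle enumerates $\mathcal Y$.

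## 4 Discussion

The advantage of marginalization over maximization disappears gradually as inference becomes less accurate. Up to logarithms, the best possible speedup over the $O(\kappa)$ rate is $1/\eta^2$ throughout $(L/\kappa)^{1/3}\le\eta\le1$. The excessive gap method does not attain it, and neither do the general bounds for inexact acceleration [4, 16]. The additional gain comes from the fact that a distribution close in KL divergence can shift the mean far only along directions of large variance.

The results have some limits. The errors are adversarial, and the hard instance is a single clique, so a particular inference routine on a particular graph may behave better. The upper bound needs the moments and entropy of an actual distribution. This covers mean-field approximations, but not the pseudo-marginals of loopy belief propagation. We do not claim that Theorem 4 is tight for $\eta<(L/\kappa)^{1/3}$, and its constants are far too large for direct use.

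It would be interesting to close the logarithmic gap, to count calls on single examples, and to treat oracles that get every probability right up to a constant factor.

## Appendix

## A Proof of Theorem 2

**The instance.** Take $n=1$; repeating the example gives any other $n$. Put

$$T=2(k+1),\qquad c=\frac\eta{48\log\kappa},\qquad W=\lceil4T/\eta\rceil .$$

The hypothesis gives $T<\kappa c^2/4$. Let $v_1,\dots,v_T$ be orthonormal, and let $v_{T+1}=0$. There are three kinds of labels.

- For each $j\le T$, there are $W$ *common* labels with feature vector $cv_j$ and loss $1/\lambda$.
- For each $1\le i<j\le T+1$, there is one *rare* label $(i,j)$ with loss $1/\lambda$ and feature vector
$$\psi_{ij}=\frac13\Big(2v_i-\frac1T\sum_{i<h<j}v_h+\frac{T+1-j}T\,v_j\Big).$$
- All remaining labels, including the correct one, have zero features and zero loss.

Both $T$ and $T/\eta$ are at most $\kappa/10^4$. So the first two kinds number at most $4T^2/\eta+2T^2<\kappa^2-1$. In the basis $(v_j)$, each of their feature vectors has $\ell_1$ norm at most $1$ and coordinate sum at least $c$. Evaluating $J$ at $\frac c{\lambda T}\sum_jv_j$ gives

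$$\min J\le\frac1\lambda-\frac{c^2}{2\lambda T}.$$

If $|\langle w,v_T\rangle|\le\|w\|/\sqrt{2T}$, the label with features $cv_T$ gives

$$J(w)\ge\frac1\lambda+\frac\lambda2\|w\|^2-\frac{c\|w\|}{\sqrt{2T}}\ge\frac1\lambda-\frac{c^2}{4\lambda T}>\min J+\epsilon.\tag{3}$$

**The answers.** Let $(w_t,\mu_t)$ be query $t\le k$. Let $\pi'$ be the Gibbs distribution with parameter $\mu_t$ at the projection of $w_t$ onto $\mathrm{span}(v_1,\dots,v_{t-1})$.

Let $Z$ consist of the common labels with $j\ge t$ and the rare labels with $i\ge t$. All labels in $Z$ have the same probability under $\pi'$. Define $q_t$ to agree with $\pi'$ outside $Z$. Inside $Z$, put a fraction $\beta$ of the mass $\pi'(Z)$ on the label $(t,T+1)$, and spread the rest evenly over the common labels. We choose $\beta$ so that

$$\frac{(1-\beta)c}{T-t+1}=\frac\beta{3T}.\tag{4}$$

Since $t\le T/2$, we have $\beta\le6c$. The ratio of rare to common labels in $Z$ is at most $T/W$. Convexity of the KL divergence therefore gives

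$$\mathrm{KL}(q_t\|\pi')\le\log(1+T/W)+\beta\log|Z|\le\eta/4+12c\log\kappa=\eta/2.\tag{5}$$

We claim that $\langle\psi(q_t),v_h\rangle=0$ for every $h>t$. The contribution of $Z$ vanishes by (4). Outside $Z$, only rare labels $(i,j)$ with $i<t$ and $j\ge h$ contribute. For fixed $i$, these labels have the same loss and the same first $t-1$ coordinates, so they are equally likely. The one with $j=h$ has $h$-th coordinate $(T+1-h)/(3T)$. The $T+1-h$ others have $h$-th coordinate $-1/(3T)$. These cancel, proving the claim.

Hence the whole answer, including $q_t$ itself, is determined by the query and $v_1,\dots,v_t$.

**Part (a).** Choose $v_t$ after query $t$, orthogonal to $w_1,\dots,w_t$ and to the earlier $v_j$. After the output $w_{k+1}$, complete the orthonormal family with vectors orthogonal to $w_1,\dots,w_{k+1}$. This is possible because $p\ge T+k+1$. At every query, $\pi'$ is then the true Gibbs distribution. The answers are admissible by (5), and (3) applies to the output.

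**Part (b).** As in [21], draw the orthonormal family uniformly at random. First run the algorithm with the answers $q_t$, whether or not they are admissible. Then $w_t$ depends only on the random seed and $v_1,\dots,v_{t-1}$. Given these, each $v_j$ with $j\ge t$ is a uniform unit vector in a subspace of dimension at least $p-T$.

Let $\zeta=\min\{\eta/(4R),1/\sqrt{2T}\}$. By Markov's inequality and a union bound, the event

$$|\langle w_t,v_j\rangle|\le\zeta\|w_t\|\qquad\text{for all }t\le k+1,\ j\ge t$$

fails with probability at most $T^2/(\zeta^2(p-T))$. This is below $0.1$ for large $p$.

On this event, the $\ell_1$ bound shows that the exponents defining $\pi'$ and the true Gibbs distribution differ by at most $\zeta R\le\eta/4$. Their log-probabilities thus differ by at most $\eta/2$. By (5) every $q_t$ is admissible, and (3) applies. The oracle that returns $q_t$ when it is admissible, and the exact answer otherwise, produces the same run on this event. Averaging over the family gives a fixed instance. ∎

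## B Proof of Proposition 3

With $G=\lambda=1$, Algorithm 1 of [23] uses $\tau_k=2/(k+3)$ and $\mu_k=6/A_k$, where $A_k=(k+1)(k+2)$. Adding exponents shows that its Bregman projection at iteration $k$ is $\alpha_{\mu_{k+1}}(w_{k+1})$, and that $\alpha_1=\alpha_{\mu_1}(w_1)$. So inference is needed only at the points $(w_k,\mu_k)$, apart from an initial uniform expectation, which we answer exactly.

Let $a_k$ be the mean feature returned at $(w_k,\mu_k)$, and let $u_k=\psi(\alpha_k)$. The method becomes

$$w_{k+1}=(1-\tau_k)w_k+\tau_k\big((1-\tau_k)u_k+\tau_ka_k\big),\qquad u_{k+1}=(1-\tau_k)u_k+\tau_ka_{k+1}.$$

In terms of $U_k=A_ku_k$ and $W_k=A_kw_k$, for $k\ge2$ this reads

$$a_k=\frac{U_k-U_{k-1}}{2(k+1)},\qquad W_{k+1}-W_k=\tau_kU_k+\Big(\frac1{k+1}+\frac1{k+3}\Big)(U_k-U_{k-1}).\tag{6}$$

Take one label for each $\psi\in\{j/N:|j|\le N\}$, with loss $2-\psi^2/(2N)$. Add a correct label with zero feature and zero loss. By symmetry, the iterates stay at zero while the answers are exact.

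**The trajectory.** Fix a smooth function $\varphi$ that vanishes on $(-\infty,1/2]$ and has $\varphi(1)=1$. Let $b=c_0\sqrt\eta$ for a small constant $c_0$, and put

$$X(k)=bN\varphi(k/N)\cos\big(2\sqrt N\log(k/N)\big).$$

On $[1,N+1]$ we have $X^{(j)}=O(bN^{1-j/2})$ for $j\le3$, and

$$X''(k)=-4NX(k)/k^2+O(b/\sqrt N).$$

Prescribe $U_k=(X(k+1)-X(k))/\tau_k$, and define $a_k$ by (6). Everything is zero for $k\le N/2-1$, so consider larger $k\le N$.

Since $U_k=O(bN^{3/2})$, summation by parts in (6) gives $W_k=X(k)+O(b\sqrt N)$. Taylor's formula gives $a_k=X''(k)/4+O(b/\sqrt N)$. Therefore

$$w_k=X(k)/k^2+O(bN^{-3/2}),\qquad a_k=-Nw_k+O(b/\sqrt N).\tag{7}$$

For small $c_0$, both $|a_k|$ and $|Nw_k|$ are at most $1/4$.

**Admissibility.** Let $\pi_m$ be the Gibbs distribution at $(-m/N,\mu_k)$. On the grid it is proportional to $\exp(-(\psi-m)^2/(2v))$, where $v=N\mu_k=\Theta(1/N)$. The correct label has exponentially small probability.

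This is an exponential family with parameter $m/v$, so its mean $h(m)$ is continuous and increasing. At grid points with $|m|\le1/2$, symmetry gives $|h(m)-m|\le e^{-\Omega(N)}$. Hence $|h(m)-m|\le2/N$ for all $|m|\le1/3$ and large $N$.

There is thus an $m'$ with $h(m')=a_k$ and $|m'-a_k|\le2/N$. The oracle returns $\pi_{m'}$. With $m=-Nw_k$, bounding the divergence by its symmetrization gives

$$\mathrm{KL}(\pi_{m'}\|\pi_m)\le\frac{(m'-m)(h(m')-h(m))}v\le\frac{(|a_k-m|+2/N)^2}v=O(b^2+1/N).$$

This is at most $\eta$ for small $c_0$ and large $C$.

**The gap.** By (7), $Nw_N=b(1+O(N^{-1/2}))$. Using the grid point nearest to $-Nw_N$,

$$J(w_N)-J(0)\ge\frac{(Nw_N)^2-N^{-2}}{2N}=\Omega(\eta/N).\qquad∎$$

## C Proof of Lemma 6

**Part 1.** For $u\ne0$, let $a=\sqrt\eta/\|u\|_{H_x+4\eta I}$, so that $2a\|u\|\le1$. On each example, apply the inequality $\mathbb E_qZ\le\mathrm{KL}(q\|\pi)+\log\mathbb E_\pi e^Z$ to $Z=\pm a\langle\psi-\mathbb E_\pi\psi,u\rangle$. Since $|Z|\le1$, we have $e^Z\le1+Z+Z^2$. Averaging over examples,

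$$a\,|\langle\psi(q)-\psi(\pi_x),u\rangle|\le\eta+a^2u^\top H_xu\le2\eta .$$

Divide by $a$.

**Part 2.** Corresponding probabilities under $\pi_{x+s}$ and $\pi_x$ differ by a factor of at most $e^{2\|s\|}<2$. So do variances, because $\mathrm{Var}\,Z=\min_a\mathbb E(Z-a)^2$.

**Part 3.** Let $h_i=\|\sqrt{\pi^i_x}-\sqrt{\pi^i_{x'}}\|$ and $h^2=\frac1n\sum_ih_i^2$. Expanding the log-partition functions and dropping the nonnegative quadratic term,

$$F(x)+F(x')-2F(\tfrac{x+x'}2)\ge-\frac2n\sum_i\log\sum_y\sqrt{\pi_x^i(y)\pi_{x'}^i(y)}=-\frac2n\sum_i\log(1-h_i^2/2)\ge h^2 .$$

Pass from $B_x$ to $B_{x'}$ in two steps. Changing the square-root weights costs at most $2h$ in Frobenius norm, since centered features have norm at most $2$. Changing the means costs at most $2h$, since the $i$-th mean moves by at most $\|\pi^i_x-\pi^i_{x'}\|_1\le2h_i$. ∎

## D Proof of Lemma 7

We have $\eta\le\delta=10^{-6}\rho^2$, $\|s\|_M=\rho$ and $\|s\|\le\rho/\sqrt\sigma<1/3$. By Lemma 6, $\frac12S\preceq\nabla^2P\preceq2S$ on the segment $[x,x+s]$. At both endpoints, $\|\gamma-\nabla P\|^2_{S^{-1}}\le8\eta$.

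**Update in step 3.** The test in step 2 failed, so $P(x)-P(x+s)\le2\delta$. Hence

$$\tfrac14\|s\|_S^2\le P(x)-P(x+s)+\langle\nabla P(x+s),s\rangle\le3\delta+\sqrt{8\delta}\,\|s\|_S\le19\delta+\tfrac18\|s\|_S^2 .$$

So $\|s\|_S^2\le152\delta\le\rho^2/2000$.

**Update in step 4.** Write $\xi=\bar Ss+e$, where $\bar S$ is the average Hessian on the segment. Then $\|e\|^2_{\bar S^{-1}}\le64\eta$. The identity $\|\xi\|^2_{\bar S^{-1}}=\langle\xi,s\rangle+\xi^\top\bar S^{-1}e$ gives $\|\xi\|^2_{\bar S^{-1}}\le2\langle\xi,s\rangle+64\eta$. Since $\|\xi\|_{M^{-1}}\ge10^4\rho$,

$$\|\xi\|^2_{S^{-1}}\le4\rho\|\xi\|_{M^{-1}}+128\eta\le5\rho\|\xi\|_{M^{-1}}\le\|\xi\|^2_{M^{-1}}/2000 .$$

**Number of calls.** Suppose step 5 is reached, and write $\gamma'=\gamma(x+s)$. Both $r$ and $\gamma'$ lie within $10^4\rho$ of $\gamma(x)$ in the $M^{-1}$-norm. The test in step 3 failed, so

$$r^\top M^{-1}\gamma'<-(\delta/\rho)\|r\|_{M^{-1}}.$$

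It follows that $\|r\|_{M^{-1}}\le\|r-\gamma'\|_{M^{-1}}\le2\cdot10^4\rho$. It also follows that the point of least norm on the line through $r$ and $\gamma'$ lies between them. Its squared norm is

$$\|r\|^2_{M^{-1}}-\frac{(r^\top M^{-1}(r-\gamma'))^2}{\|r-\gamma'\|^2_{M^{-1}}}\le\Big(1-\Big(\frac\delta{2\cdot10^4\rho^2}\Big)^2\Big)\|r\|^2_{M^{-1}} .$$

The factor is an absolute constant below $1$. Since $\|r\|\le3\|r\|_{M^{-1}}$, the loop ends within $O(\log(4/\sigma))$ steps.

**The cut.** Each $x_j$ is either $x$ or a point $x+s$ that reached step 5. In the second case, (2) gives $\tilde P(x_j)\ge P(x_j)-\eta\ge\tilde P(x)+\langle\gamma(x),s\rangle-\eta$, and we have $\langle\xi,s\rangle\le10^4\rho^2$. So in both cases

$$\tilde P(x_j)+\langle\gamma(x_j),x-x_j\rangle\ge\tilde P(x)-\eta-10^4\rho^2\ge\tilde P(x)-\sigma/4 .$$

Let $\bar x=\sum_jc_jx_j$, so that $\|\bar x-x\|\le1/3$. For every $u$, using $\|r\|\le\sigma/4$,

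$$\begin{aligned}
m(u)+\tfrac\sigma2\|u-y\|^2&=\sum_jc_j\big[\tilde P(x_j)+\langle\gamma(x_j),u-x_j\rangle+\tfrac\sigma2\|u-x_j\|^2\big]\\
&\ge\tilde P(x)-\tfrac\sigma4+\langle r,u-x\rangle+\tfrac\sigma2\|u-\bar x\|^2\\
&\ge\tilde P(x)-\tfrac\sigma4-\tfrac13\|r\|-\tfrac1{2\sigma}\|r\|^2\ \ge\ \tilde P(x)-\tfrac\sigma2 .
\end{aligned}$$

The minimum of the left side over $u$ is $m(y)-\|\nabla m\|^2/(2\sigma)$. ∎

## E Proof of Lemma 8

A stage starts with $J(w)-\min J\le2\epsilon'$, so $F(\theta_0)-\min F\le5L$. Put $f_t=\tilde F(\theta_t)$. Every point returned by Search has $\tilde F\le f-\sigma_0$. Therefore

$$f_t\le f_{t-1}-\sigma_0,\qquad f_0-f_t\le6L,\qquad t\le6L/\sigma_0.\tag{8}$$

Let $b=\lfloor\log_2(6L/\sigma_0)\rfloor+1$. Since $(L/\kappa)^{1/3}\le\sigma_0\le1/8$, both $b$ and $\log(1/\sigma_0)$ are $O(\log\kappa)$.

**Movement of the iterates.** Let $\Delta_0=B_{\theta_0}$ and $\Delta_t=B_{\theta_t}-B_{\theta_{t^-}}$ for $t\ge1$. When the loop in step 3 of Stage stops,

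$$F(\theta_t)+F(\theta_{t^-})-2F(\tfrac{\theta_t+\theta_{t^-}}2)\le f_{t^-}-f_t+2\sigma_0+2\eta\le4(f_{t^-}-f_t).$$

The intervals $(t^-,t]$ have at most $b$ different lengths, and those of equal length are disjoint. Lemma 6 and (8) give

$$\sum_{t\ge0}\|\Delta_t\|_{\mathrm F}^2\le1+384bL.\tag{9}$$

**A comparison sequence.** Fix $\sigma$. Obtain $\Delta'_t$ from $\Delta_t$ by deleting the singular values below $\sqrt\sigma/(b+1)$. By (9), these matrices have total rank $O(b^3L/\sigma)$.

Let $C_t$ be the sum of $\Delta'_j$ over the chain $j=t,t^-,(t^-)^-,\dots,0$, and let $C_{-1}=0$. The chain has at most $b+1$ terms, so $\|C_t-B_{\theta_t}\|_{\mathrm{op}}\le\sqrt\sigma$. Put

$$S_t=C_t^\top C_t+(\nu+\sigma)I,\qquad\text{so that}\quad\sigma I\preceq S_t\preceq9I .$$

An index $j\ge1$ lies in the chain of $t$ exactly when $j\le t<j+(j-j^-)$. Each $\Delta'_j$ therefore enters the sum once and leaves it at most once. Consequently

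$$\sum_{t\ge0}\operatorname{rank}(S_t-S_{t-1})\le2\sum_{t\ge0}\operatorname{rank}(C_t-C_{t-1})=O(b^3L/\sigma).\tag{10}$$

Now consider a call to Probe at scale $\sigma$ during Search$(\theta_t,y)$. We have $\tilde P(x)\le f_t-2\sigma_0+2\sigma$. Indeed, this holds on entering the scale, by step 1 or by the exit condition of the previous scale, and $\tilde P(x)$ only decreases afterwards. The midpoint test has just failed, so

$$F(x)+F(\theta_t)-2F(\tfrac{x+\theta_t}2)\le2\sigma+2\eta\le4\sigma .$$

By Lemma 6, $\|B_x-C_t\|_{\mathrm{op}}\le9\sqrt\sigma$. Thus $\|B_xu\|^2\le2\|C_tu\|^2+162\sigma\|u\|^2$, and the same holds with the two matrices exchanged. The Hessian $S$ in Lemma 7 therefore satisfies

$$S_t/200\preceq S\preceq200S_t.\tag{11}$$

**The potential.** Define

$$\Psi(M,A)=2\log\det\frac{M+A}2-\log\det M-\log\det A .$$

This is nonnegative by concavity of $\log\det$, and $\Psi(M^{-1},A^{-1})=\Psi(M,A)$. We follow $\Psi(M_\sigma,S_t)$, which starts at $\Psi((\nu+\sigma)I,S_{-1})=0$. It changes in three ways.

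*Updates.* In step 4 of Probe, Lemma 7 and (11) give $\|\xi\|^2_{S_t^{-1}}\le\|\xi\|^2_{M^{-1}}/10$. The update raises $\log\det M$ by $\log2$, and raises $\log\det(M+S_t)$ by at most $1/10$. So $\Psi$ falls by at least $\log2-1/5>0.4$. Applying the same argument to the inverses handles step 3.

*Clipping.* Let $a$ be an eigenvalue of $M$ with unit eigenvector $e$. Then $\partial\Psi/\partial a=2e^\top(M+S_t)^{-1}e-1/a$, which lies between $\frac2{a+9}-\frac1a$ and $\frac2{a+\sigma}-\frac1a$. It is nonpositive for $a\le\sigma$ and nonnegative for $a\ge9$. So clipping does not increase $\Psi$.

*A new iterate.* Suppose $S_t-S_{t-1}$ has rank $j$. The pair $S_t,S_{t-1}$ has at most $j$ generalized eigenvalues different from $1$, all in $[\sigma/9,9/\sigma]$. The same is true after adding $M$ to both. So $\Psi$ rises by at most $3j\log(9/\sigma)$.

By (10), there are $O(b^3(L/\sigma)\log(9/\sigma))$ updates at scale $\sigma$. Summing over the scales proves the lemma. ∎

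## F Proof of Theorem 4

Let $\hat D$ be the maximum of $D$ over the convex hull of all answers received so far. By (1), every answer maximizes $\ell(q)-\langle w,\psi(q)\rangle$ to within $\mu(L+\eta)$. One call at $w=0$ with $\mu=1/(2\lambda(L+\eta))$ therefore gives $J(0)-\hat D\le1/\lambda$.

First assume $\sigma_0\le1/8$. Starting from $w=0$, run stages with $\kappa'=2,4,\dots,2^{\lceil\log_2\kappa\rceil}$. We show that each stage turns $J(w)-\hat D\le2\epsilon'$ into $J(w)-\hat D\le\epsilon'$.

**Cost of a stage.** By (8), there are $O(L/\sigma_0+\kappa'\sigma_0^2)$ searches. Step 3 of Stage makes $O(L/\sigma_0)$ calls in total, because each successful test lowers $\tilde F$ by $\sigma_0$.

At one scale of one search, Probe returns a point at most $\sigma/\delta=O(1)$ times. A returned cut ends the search. Every other call to Probe updates a matrix. By Lemmas 7 and 8, the stage terminates after

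$$O\big(\kappa'\sigma_0^2\log^2\kappa+(L/\sigma_0)\log^5\kappa\big)$$

calls. Summing over the stages and substituting $\sigma_0$ gives the second bound in the theorem.

**The returned cuts.** We claim that every cut $m$ returned by Search$(\theta_t,y)$, with slope $g$, satisfies

$$m(y)\ge f_t-2\sigma_0+\|g\|.\tag{12}$$

For a cut from Probe, combine Lemma 7, the loop condition $\tilde P(x)>f_t-2\sigma_0+\sigma$, and the inequality $\sigma/2+\|g\|^2/(2\sigma)\ge\|g\|$.

For the cut in step 1 of Search, it suffices to show $\|\tilde g(y)\|\le4$. The minimizer $x_F$ of $F$ satisfies $\nu x_F=\psi(\pi_{x_F})$, so $\nu\|x_F\|\le1$. Since $F(\theta_t)\le\min F+6L$, strong convexity gives $\nu\|\theta_t-x_F\|\le\sqrt{12L\nu}\le\sqrt3$. Hence $\theta_t$, $z$ and their convex combination $y$ all have norm at most $3/\nu$. This proves (12).

**Correctness of a stage.** Define

$$\hat J(u)=\tfrac\lambda2\|u\|^2+\max_q\{\ell(q)-\langle u,\psi(q)\rangle\},$$

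where $q$ ranges over the answers received by the end of the stage. By minimax, $\min\hat J$ equals the final value of $\hat D$. The minimizer $\hat w$ has $\lambda\|\hat w\|\le1$.

Put $x^*=\hat w/\mu$ and $F^*=\hat D/\mu$, so that $\|x^*\|\le1/\nu$. Every cut lies below $\hat J(\mu\,\cdot)/\mu$, and hence $m(x^*)\le F^*$. Since $\hat J\le J$ is $\lambda$-strongly convex and $\hat D$ never decreases,

$$\|\theta_0-x^*\|^2\le\frac{4\epsilon'}{\lambda\mu^2}=16\kappa'L^2=256\kappa'\sigma_0^2K^2.\tag{13}$$

Consider an execution of step 2 of Stage. The cut is affine, so (2) and (12) give

$$m(z)=Km(y)-(K-1)m(\theta_t)\ge F(\theta_t)-K(2\sigma_0+\eta)+K\|g\|\ge F(\theta_t)-\tfrac34L+K\|g\|.$$

Suppose $F(\theta_t)>F^*+3L/4$. Then $\langle g,z-x^*\rangle=m(z)-m(x^*)>K\|g\|$. In particular $g\neq0$, and

$$\big\|z-Kg/\|g\|-x^*\big\|^2\le\|z-x^*\|^2-K^2 .$$

The projection does not increase this distance. By (13), the supposition cannot hold at all $\lfloor256\kappa'\sigma_0^2\rfloor+1$ executions.

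So some iterate has $F(\theta_t)\le F^*+3L/4$. The values $f_t$ decrease, so the final iterate $\theta$ has $F(\theta)\le F^*+3L/4+\eta\le F^*+L$. Therefore

$$J(\mu\theta)\le\mu F(\theta)+\mu L\le\hat D+2\mu L=\hat D+\epsilon'.$$

**The bound $O(\kappa)$.** This is the standard Frank–Wolfe argument [10], and it holds for every $\eta$. Start with $\alpha$ equal to the first answer, so that the dual gap $h=\max D-D(\alpha)$ is at most $1/\lambda$. Query $w=\psi(\alpha)/\lambda$ with $\mu=\epsilon/(2(L+\eta))$, and put

$$\Gamma=\ell(q)-\ell(\alpha)-\langle w,\psi(q)-\psi(\alpha)\rangle .$$

Then $J(w)-D(\alpha)\le\Gamma+\epsilon/2$, and we stop if $\Gamma\le\epsilon/2$. Otherwise $\Gamma\ge\max\{\epsilon,h\}/2$.

For $a\in[0,1]$ we have $D(\alpha+a(q-\alpha))\ge D(\alpha)+a\Gamma-2a^2/\lambda$. A line search therefore lowers $h$ by at least $\lambda\max\{\epsilon,h\}^2/32$, and the method stops after $O(\kappa)$ calls.

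If $\sigma_0>1/8$, then $\eta=\Omega(1)$ or $L=\Omega(\kappa)$, so this is within both bounds of the theorem. Otherwise we run whichever method has the smaller bound. ∎
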